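# Distinct Normalized Random Measures with the Same Species Accumulation Curve

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether a homogeneous normalized random measure with independent increments (NRMI) is determined by the prior opinion it expresses on the number $K_n$ of species in a sample of size $n$. The expected values of $K_n$, even taken for all $n$, do not determine it. For every $\sigma\in(0,1)$ we construct a continuum of mutually singular NRMIs having exactly the expected values of the normalized $\sigma$-stable process. For small $\sigma$, their probabilities of discovering a new species can differ from the stable ones by arbitrarily large factors. Moreover, the NRMIs that share their expected values with families of every finite dimension are dense. In the opposite direction, under a mild growth condition, an explicit formula recovers the Laplace exponent from the distributions of the $K_n$. Under a moment condition, their means and covariances suffice.

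*Key words:* Bayesian non-parametrics, completely random measures, identifiability, Mellin transform, normalized stable process, predictive distributions, species sampling problems, structural distribution

## 1. Introduction

Normalizing a completely random measure is one of the main ways of constructing priors beyond the Dirichlet process of Ferguson (1973). The idea goes back to Kingman (1975). The resulting normalized random measures with independent increments (NRMIs) were developed as priors by Regazzini *et al.* (2003) and James *et al.* (2009); see Lijoi *et al.* (2026) for a recent review. A homogeneous NRMI is specified by a base distribution and a Lévy measure $\rho$. Trippa & Favaro (2012) showed that all such priors can be approximated within a tractable class $\mathcal C$, so that essentially any $\rho$ is available for species sampling problems.

This freedom raises the question of how to choose $\rho$. A Lévy measure is not observable, and opinions are usually stated in terms of the number $K_n$ of species among $n$ observations. Trippa & Favaro (2012) derive, for the class $\mathcal C$, the distribution of $K_n$ and the first two moments of the discovery indicators. Lijoi *et al.* (2007) and Barrios *et al.* (2013) calibrate and compare NRMIs by matching $\mathbb E[K_n]$. We study the inverse problem: which of these quantities determine the prior?

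The first candidate is the *species accumulation curve* $(\mathbb E[K_n])_{n\ge1}$. It is equivalent to the structural distribution, that is, the law of the population frequency of the first species observed. It therefore fixes the expected number of species seen $r$ times in $n$ draws, for all $r$ and $n$. For regenerative composition structures, which are also parameterized by a subordinator, the structural distribution determines the whole model (Gnedin & Pitman, 2005; Gnedin, 2010, section 4.1). For NRMIs it is known that the law of the entire sequence of frequencies determines $\rho$ up to scale (Pitman & Yor, 1992; Pitman, 2003). We know of no earlier result deciding whether the curve alone does.

Our main result is that it does not. For $b>1$ define $\Psi$ by

$$
(\log b)\sum_{j\in\mathbb Z} b^{j}e^{-b^{j}\Psi(u)}=u^{-\sigma},\qquad u>0. \tag{1}
$$

For every $\sigma\in(0,1)$ and all $b$ close to 1, and also for every $b$ and all small $\sigma$, this is the Laplace exponent of an NRMI whose curve is exactly that of the normalized $\sigma$-stable process. The two priors are mutually singular. For suitable $(\sigma,b)$, their predictions from the same large sample differ by any prescribed factor. The failure is not confined to one prior: every homogeneous NRMI is a limit of NRMIs that share their curve with families of every finite dimension.

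We then show what does identify the prior.

- The distributions of the $K_n$ determine $\Psi$ up to scale by an explicit formula, provided that $\int_1^\infty e^{-\Psi(u)}u^{-1}du<\infty$.
- Means and covariances suffice for the normalized stable process, and for any NRMI meeting a moment condition. The condition covers the class $\mathcal C$ and the normalized generalized Gamma process.
- Means alone suffice for comparisons within $\mathcal C$. They also single out the Dirichlet process among NRMIs with an exponential moment and a Lévy measure that is suitably smooth at the origin.

The idea that a zero of a Mellin transform can hide a log-periodic perturbation of a power law is taken from Jacobsen *et al.* (2009), who study multiplicative convolution with a fixed measure. Here the convolving measure is the law of the reciprocal total mass, which is itself determined by $\rho$. The problem is therefore non-linear, and the perturbation must create the zeros that hide it. Two of our positive results adapt classical arguments of Kotlarski (1967) and Cramér (1936).

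Section 2 collects the facts we need about NRMIs. Section 3 presents the construction (1) and the denseness result. Section 4 concerns the recovery of $\rho$. All proofs are in the Appendix.

## 2. NRMIs

Fix a non-atomic probability measure $\alpha_0$ on a Polish space $(\mathbb X,\mathcal X)$. Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min(1,s)\rho(ds)<\infty$.

**Definition 1.** *Let $(S_j)$ be the points of a Poisson process with intensity $\rho$, and let $(\bar X_j)$ be an independent i.i.d. sequence with law $\alpha_0$. Put $T=\sum_jS_j$ and $P_j=S_j/T$. The NRMI with Lévy measure $\rho$ is $\tilde p=\sum_jP_j\delta_{\bar X_j}$.*

Thus all NRMIs below are homogeneous and have no drift, and the total mass parameter is absorbed into $\rho$. The Laplace exponent

$$\Psi(u)=\int(1-e^{-us})\rho(ds)$$

is a smooth increasing bijection of $(0,\infty)$. Replacing $\Psi(u)$ by $\Psi(tu)$, with $t>0$, rescales the jumps and leaves the law of $\tilde p$ unchanged.

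Given $\tilde p$, let $X_1,X_2,\dots$ be i.i.d. from $\tilde p$, and let $K_n$ be the number of distinct values among the first $n$. Then

$$
\mathbb E[K_{n+1}-K_n]=\mathbb E\sum_jP_j(1-P_j)^n .
$$

A measure on $[0,1]$ is determined by its moments, so the curve determines $\mathbb E\sum_jf(P_j)$ for every $f\ge0$. The Palm formula for Poisson processes gives, for $f\geq 0$,

$$
\mathbb E\sum_jf\Big(\frac{P_j}{1-P_j}\Big)=\int\mathbb E f(s/T)\,\rho(ds), \tag{2}
$$

$$
\mathbb E\sum_{j\ne l}f\Big(\frac{P_j}{1-P_j-P_l},\frac{P_l}{1-P_j-P_l}\Big)=\iint\mathbb E f(s/T,s'/T)\,\rho(ds)\rho(ds'). \tag{3}
$$

Let $G_1<G_2<\cdots$ be the points of an independent unit rate Poisson process. Put $U_n=G_n/T$, and regard $U_n$ as the time at which $X_n$ is observed. Given the jumps, the species arrive according to independent Poisson processes with rates $S_j$. By the marking and mapping theorems (Kingman, 1993), their times of first appearance form a Poisson process with mean function $\Psi$. The images of these times under $\Psi$ are therefore the points $Y_1<Y_2<\cdots$ of a unit rate Poisson process, and

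$$
\Psi(U_1)=Y_1,\qquad Y_{K_n}\le\Psi(U_n)<Y_{K_n+1}. \tag{4}
$$

For $\lambda\ge1$ let $N_\lambda$ count the observations up to time $\lambda U_1$. This variable is a function of $(G_n)$, so it is independent of the sample, and it is geometric with mean $\lambda$. Given $U_1$, the variable $K_{N_\lambda}-1$ is Poisson with mean

$$D_\lambda=\Psi(\lambda U_1)-\Psi(U_1).$$

Hence, for $0\le x\le1$,

$$
\sum_{n\ge1}\frac1\lambda\Big(1-\frac1\lambda\Big)^{n-1}\mathbb E[x^{K_n-1}]=\mathbb E[e^{-(1-x)D_\lambda}], \tag{5}
$$

and

$$
F(\lambda):=\sum_{n\ge1}\frac1\lambda\Big(1-\frac1\lambda\Big)^{n-1}\mathbb E[K_n]=\mathbb E[\Psi(\lambda U_1)]. \tag{6}
$$

The function $F$ is equivalent to the curve, and $F(1)=1$. We also use the following form of the predictive distribution.

**Theorem 1.** (Cf. James *et al.*, 2009) *The probability $w_n$ that $X_{n+1}$ is a new species, given $X_1,\dots,X_n$, is*

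$$
w_n=n^{-1}\,\mathbb E[U_n\Psi'(U_n)\mid X_1,\dots,X_n].
$$

The normalized $\sigma$-stable process has $\Psi(u)=u^\sigma$, $F(\lambda)=\lambda^\sigma$ and $w_n=\sigma K_n/n$; see Pitman (2003) for the last formula.

## 3. Twin NRMIs

**Definition 2.** *Two NRMIs are twins if their laws differ but their values of $\mathbb E[K_n]$ agree for every $n\ge1$.*

### 3.1. Twins of the normalized stable process and their predictive distributions

For $b>1$ and $x>0$ put

$$
W_b(x)=(\log b)\sum_{j\in\mathbb Z}b^je^{-b^jx},\qquad g_b(x)=-\frac{xW_b'(x)}{W_b(x)} .
$$

We have $W_b'<0$ and $W_b(bx)=W_b(x)/b$. Thus $W_b$ is a decreasing bijection of $(0,\infty)$, and (1) defines an increasing function

$$\Psi_{\sigma,b}(u)=W_b^{-1}(u^{-\sigma}).$$

The function $g_b$ is positive, continuous and periodic in $\log x$.

We call $(\sigma,b)\in(0,1)\times(1,\infty)$ *admissible* if $\Psi_{\sigma,b}$ is the Laplace exponent of a Lévy density $\rho(s)$ such that $s^{1+\sigma}\rho(s)$ lies between two positive constants. We then write $\tilde p_{\sigma,b}$ for the corresponding NRMI.

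**Proposition 1.** *(i) For each $\sigma\in(0,1)$, the pair $(\sigma,b)$ is admissible for all $b>1$ sufficiently close to 1. For each $b>1$, it is admissible for all sufficiently small $\sigma$.*

*(ii) For every admissible pair, $\tilde p_{\sigma,b}$ has the curve of the normalized $\sigma$-stable process:*

$$
\mathbb E[K_n]=\frac{\Gamma(n+\sigma)}{\Gamma(1+\sigma)\Gamma(n)},\qquad n\ge1 .
$$

Although their curves coincide, these priors learn differently from data.

**Proposition 2.** *Let $(\sigma,b)$ be admissible and let $(X_n)_{n\geq1}$ be governed by $\tilde p_{\sigma,b}$. Almost surely,*

$$
n^\sigma W_b(K_n)\to T^\sigma\qquad\text{and}\qquad \frac{w_n}{\sigma K_n/n}-\frac1{g_b(K_n)}\to0 . \tag{7}
$$

*Moreover:*

*(i) For fixed $\sigma$, the laws of the $\tilde p_{\sigma,b}$ and of the normalized $\sigma$-stable process are pairwise mutually singular.*

*(ii) Almost surely, $K_n/n^\sigma$ has no limit.*

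*(iii) For every $A>1$ there is an admissible pair for which, almost surely,*

$$
\liminf_n\frac{w_n}{\sigma K_n/n}<\frac1A,\qquad \limsup_n\frac{w_n}{\sigma K_n/n}>A .
$$

The denominator in (iii) is the prediction of the stable prior from the same sample. Two analysts can thus agree on every expected frequency count and still disagree by a factor $A$, in either direction, at arbitrarily large sample sizes.

Part (ii) shows that a power law for $\mathbb E[K_n]$ does not imply an almost sure power law for $K_n$. For non-random frequencies it does; see Gnedin *et al.* (2007).

### 3.2. Denseness of the NRMIs with twins

Fix $\sigma\in(0,1)$ and consider the NRMIs with Lévy density

$$
\rho(s)=s^{-1-\sigma}R(\log s), \tag{8}
$$

where $R$ is a strictly positive trigonometric polynomial of arbitrary period.

**Definition 3.** *An NRMI of the form (8) belongs to the class $\mathcal D_\sigma$ if, for every $d\ge1$, it has a family of pairwise distinct twins indexed by a non-empty open subset of $\mathbb R^d$, with Laplace exponents depending continuously on the index.*

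This class is dense in the same sense as the class $\mathcal C$.

**Proposition 3.** *Let $\sigma\in(0,1)$. The class $\mathcal D_\sigma$ contains the normalized $\sigma$-stable process. Moreover, any NRMI $\tilde p$ can be defined on a common probability space with NRMIs $\tilde p_1,\tilde p_2,\dots$ in $\mathcal D_\sigma$ in such a way that, for every $\varepsilon>0$,*

$$
\lim_{k\to\infty}\mathbb P\Big(\sup_{B\in\mathcal X}|\tilde p_k(B)-\tilde p(B)|>\varepsilon\Big)=0 .
$$

## 4. Recovering the Lévy measure

By (5), the distributions of the individual variables $K_n$ determine the law of $D_\lambda$ for each $\lambda$. They therefore determine

$$
H(y)=\int_1^\infty\{\mathbb P(D_\lambda\le y)-\mathbb P(D_\lambda\le1)\}\frac{d\lambda}{\lambda},\qquad y>0 .
$$

For each $y$ the integrand has constant sign, so $H(y)$ is well defined, though possibly infinite.

**Proposition 4.** *Let $\tilde p$ be an NRMI such that*

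$$
\int_1^\infty e^{-\Psi(u)}\frac{du}{u}<\infty . \tag{9}
$$

*Then $H$ is finite and differentiable and, for some constant $t>0$,*

$$
\Psi^{-1}(y)=t\exp\{H(y)-H'(y)\},\qquad y>0 . \tag{10}
$$

*Any NRMI under which each $K_n$ has the same distribution as under $\tilde p$ has the same Lévy measure up to scale.*

Condition (9) holds as soon as $\Psi(u)\ge2\log\log u$ for large $u$. It is not imposed on the competing NRMI, and neither is the condition in the next result.

**Proposition 5.** *Let $\tilde p$ be a normalized stable process, or an NRMI such that*

$$
\int s^{z}\rho(ds)<\infty\quad\text{and}\quad\mathbb E[T^{-2z}]<\infty \tag{11}
$$

*for all $z$ in some non-empty open subinterval of $(0,\infty)$. Any NRMI under which $(K_n)_{n\ge1}$ has the same means and covariances as under $\tilde p$ has the same Lévy measure up to scale.*

In our notation, the class $\mathcal C$ consists of the NRMIs with

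$$\rho(ds)=\sum_{j=0}^\gamma\beta_js^{j-1}e^{-\tau s}ds,\qquad \tau>0,\quad \beta_0>0,\quad \beta_j\ge0 .$$

These satisfy (11) for $0<z<\beta_0/2$. The normalized generalized Gamma process, with $\rho(ds)\propto s^{-1-\sigma}e^{-\tau s}ds$ and $\tau>0$, satisfies it for $z>\sigma$. For the normalized stable process, propositions 1, 2 and 5 together are sharp: second moments identify it and first moments do not.

When the competitors are restricted, first moments can be enough.

**Proposition 6.** *(i) No two NRMIs in the class $\mathcal C$ are twins.*

*(ii) Suppose that $\int_1^\infty e^{\tau s}\rho(ds)<\infty$ for some $\tau>0$, and that $\rho(ds)=k(s)s^{-1}ds$ on some $(0,\varepsilon]$, with $k\in C^\infty[0,\varepsilon]$. If, for some $\theta>0$,*

$$\mathbb E[K_n]=\sum_{j=0}^{n-1}\frac{\theta}{\theta+j}\qquad\text{for all } n,$$

*then $\tilde p$ is the Dirichlet process with parameter $\theta\alpha_0$.*

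*Remark 1.* The map from priors to curves is one-to-one on the dense class $\mathcal C$, while every member of the dense class $\mathcal D_\sigma$ has twins. Identifiability therefore cannot be deduced by approximation. All the twins constructed here have Lévy measures with power tails. We have not decided whether the Dirichlet process has a twin outside the assumptions of proposition 6(ii), or whether (9) and (11) can be removed.

## Appendix

We write $\mathrm i=\sqrt{-1}$, and $C$ for finite constants that may change from line to line. Put $\kappa(z)=z/\Gamma(1-z)$. For $0<\operatorname{Re}z<1$,

$$
u^z=\int_0^\infty(1-e^{-us})\,\kappa(z)s^{-1-z}ds, \tag{12}
$$

and Stirling's formula gives, uniformly in this strip,

$$
|\kappa(z)|\le C|z|(1+|\operatorname{Im}z|)^{1/2}e^{\pi|\operatorname{Im}z|/2}. \tag{13}
$$

For a real function $\Psi$ that is bounded below by a positive multiple of $u^\sigma$, define

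$$
I_\Psi(\eta)=\int_0^\infty u^{\sigma+\mathrm i\eta-1}e^{-\Psi(u)}du,\qquad\eta\in\mathbb R .
$$

This is real-analytic in $\eta$, and $I_\Psi(0)>0$. If $\Psi$ is a Laplace exponent, then $\mathbb P(U_1>u)=e^{-\Psi(u)}$, so

$$
\mathbb E[U_1^{\sigma+\mathrm i\eta}]=(\sigma+\mathrm i\eta)I_\Psi(\eta). \tag{14}
$$

### Proof of proposition 1

Put $L=\log b$, $\omega=2\pi/L$ and $h(t)=W_b^{-1}(e^{-t})$. The function $h$ is real-analytic, with $h'>0$ and $h(t+L)=bh(t)$. Hence $\vartheta(t)=e^{-t}h(t)$ is positive, real-analytic and $L$-periodic. Its Fourier series $\sum_k\vartheta_ke^{\mathrm ik\omega t}$ has exponentially decaying coefficients. With $z_k=\sigma(1+\mathrm ik\omega)$,

$$
\Psi_{\sigma,b}(u)=h(\sigma\log u)=\sum_{k\in\mathbb Z}\vartheta_ku^{z_k}. \tag{15}
$$

By (12), the pair $(\sigma,b)$ is admissible provided that the real periodic series

$$
r(t)=\sum_k\vartheta_k\kappa(z_k)e^{\mathrm ik\omega t}
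$$

converges absolutely and is strictly positive. The Lévy density is then $s^{-1-\sigma}r(-\sigma\log s)$.

*Fixed $b$, small $\sigma$.* Choose $\delta>0$ with $|\vartheta_k|\le Ce^{-\delta|k|}$. For $\sigma\le\delta/(\pi\omega)$, (13) gives

$$|\vartheta_k\kappa(z_k)|/\sigma\le C(1+|k|)^{3/2}e^{-\delta|k|/2}.$$

Also $\kappa(z_k)/\sigma\to1+\mathrm ik\omega$ as $\sigma\to0$. By dominated convergence, $r(t)/\sigma$ tends uniformly to $\vartheta(t)+\vartheta'(t)=e^{-t}h'(t)$. This limit is periodic and strictly positive, so $r>0$ for small $\sigma$.

*Fixed $\sigma$, $b$ close to 1.* The function

$$Q_b(w)=e^wW_b(e^w)=L\sum_j\exp(w+jL-e^{w+jL})$$

is $L$-periodic. Computing its Fourier coefficients gives

$$
Q_b(w)=\sum_k\Gamma(1-\mathrm ik\omega)e^{\mathrm ik\omega w}. \tag{16}
$$

Fix $\pi\sigma/2<\delta_1<\delta_2<\pi/2$. We have $|\Gamma(1+\mathrm iy)|\le C(1+|y|)^{1/2}e^{-\pi|y|/2}$, and $\omega\to\infty$ as $b\downarrow1$. Therefore $Q_b\to1$ and $Q_b'\to0$ uniformly on the strip $|\operatorname{Im}w|\le\delta_2$. For $b$ close to 1 we thus have, on that strip,

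$$|Q_b|\le2,\qquad |\log Q_b|\le\delta_2-\delta_1,\qquad |(\log Q_b)'|\le1/2.$$

For $|\operatorname{Im}t|\le\delta_1$, the map $w\mapsto t+\log Q_b(w)$ is a contraction of the strip into itself. Its fixed point $w(t)$ is continuous in $t$ and analytic for $|\operatorname{Im}t|<\delta_1$. For real $t$ it equals $\log h(t)$. Hence $\vartheta(t)=Q_b(w(t))$ extends to $|\operatorname{Im}t|\le\delta_1$, where it is periodic and bounded by 2.

It follows that $|\vartheta_k|\le2e^{-\delta_1\omega|k|}$, and that $\vartheta_0\to1$ as $b\downarrow1$. Since $\delta_1>\pi\sigma/2$, (13) gives

$$\sum_{k\ne0}|\vartheta_k\kappa(z_k)|\to0.$$

So $r\to\kappa(\sigma)>0$ uniformly, which completes the proof of (i).

*The curve.* Let $\Psi=\Psi_{\sigma,b}$. Substitute $t=\sigma\log u$ and split the real line into periods:

$$
\begin{aligned}
\sigma I_\Psi(\sigma k\omega)&=\int_{\mathbb R}e^{\mathrm ik\omega t}e^{t-h(t)}dt
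=\int_0^Le^{\mathrm ik\omega t}e^t\sum_jb^je^{-b^jh(t)}dt\\
&=\frac1L\int_0^Le^{\mathrm ik\omega t}e^tW_b(h(t))\,dt=\frac1L\int_0^Le^{\mathrm ik\omega t}dt .
\end{aligned}
$$

By (14), $\mathbb E[U_1^{z_k}]$ equals 1 for $k=0$ and vanishes otherwise. Since $\sum_k|\vartheta_k|<\infty$, we may insert (15) into (6) and integrate term by term. This gives $F(\lambda)=\vartheta_0\lambda^\sigma$, and $F(1)=1$ forces $\vartheta_0=1$. With $x=1-1/\lambda$, (6) now reads

$$\sum_{n\ge1} x^{n-1}\mathbb E[K_n]=(1-x)^{-1-\sigma},$$

which is (ii). ∎

### Proof of proposition 2

Almost surely $K_n\to\infty$, $Y_k/k\to1$ and $U_n/n\to1/T$. By (4), $\Psi(U_n)/K_n\to1$. Since $g_b$ is bounded,

$$
n^\sigma W_b(K_n)\sim n^\sigma W_b(\Psi(U_n))=(n/U_n)^\sigma\to T^\sigma .
$$

Differentiating (1) gives $u\Psi'(u)=\sigma\Psi(u)/g_b(\Psi(u))$. By theorem 1, the difference in (7) is $\mathbb E[Z_n\mid X_1,\dots,X_n]$, where

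$$
Z_n=\frac{\Psi(U_n)}{K_n\,g_b(\Psi(U_n))}-\frac1{g_b(K_n)} .
$$

The function $1/g_b$ is bounded and uniformly continuous in $\log x$, so $Z_n\to0$ almost surely. Furthermore,

$$\sup_n|Z_n|\le C\big(1+\sup_kY_k/k\big),$$

which is integrable by Doob's $L^2$ inequality for the reversed martingale $Y_k/k$. If a sequence tends to zero almost surely and has an integrable supremum in absolute value, then its conditional expectations along an increasing filtration also tend to zero almost surely (Blackwell & Dubins, 1962, theorem 2). This proves (7).

(i) Include the stable process as the case $b=1$, with $W_1(x)=1/x$ and $Q_1=1$. The first limit in (7) holds for it by the same argument.

No coefficient in (16) vanishes, so $Q_b$ has least period $\log b$ when $b>1$. For $b\ne b'$, the ratio $Q_b/Q_{b'}$ is therefore a non-constant almost periodic function, and it has no limit at $+\infty$. This ratio is uniformly continuous and $K_n$ visits every positive integer. Hence

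$$W_b(K_n)/W_{b'}(K_n)=(Q_b/Q_{b'})(\log K_n)$$

has no limit when $K_n\to\infty$.

The events that $n^\sigma W_b(K_n)$ has a finite positive limit are thus disjoint for different $b$. Each has conditional probability one given $\tilde p$, for almost every $\tilde p$ under its own prior. This proves mutual singularity.

(ii) This follows from $K_n/n^\sigma\sim T^{-\sigma}Q_b(\log K_n)$, since $Q_b$ is periodic and not constant.

(iii) By (7), the lower and upper limits are $1/\max g_b$ and $1/\min g_b$. Write

$$
g_b(x)=x\,\frac{\sum_jb^{2j}e^{-b^jx}}{\sum_jb^je^{-b^jx}},
$$

and let $b\to\infty$. At $x=b^{-1/2}$ both sums tend to 1, so $\min g_b\to0$. At $x=\frac12\log b$ the upper sum is at least $b^{-1/2}$ and the lower sum is $b^{-1/2}+O(b^{-1})$, so $\max g_b\to\infty$. Choose $b$ large, and then choose $\sigma$ by proposition 1(i). ∎

### Proof of proposition 3

We use proposition 4, which is proved independently below.

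*Step 1: regular parameters.* Fix $c_0>0$, $\omega>0$ and $N\ge0$. For $c\in\mathbb C^N$ put

$$
\Psi_c(u)=c_0u^\sigma+2\operatorname{Re}\sum_{j=1}^Nc_ju^{\sigma+\mathrm ij\omega}.
$$

By (12), $\Psi_c$ corresponds to a density of the form (8) with $R$ a real trigonometric polynomial. Let $\Omega$ be the set of $c$ for which $R>0$. It is open and convex, and it contains 0. Every density (8) arises in this way for some $c_0$, $\omega$ and $N$.

Locally uniformly on $\Omega$, the function $\Psi_c(u)/u^\sigma$ is bounded away from zero. Hence

$$G(c)=\big(c_jI_{\Psi_c}(j\omega)\big)_{1\le j\le N}$$

is a real-analytic map from $\Omega\subset\mathbb R^{2N}$ to $\mathbb R^{2N}$. Its derivative at 0 multiplies the $j$th complex coordinate by

$$\sigma^{-1}c_0^{-1-\mathrm ij\omega/\sigma}\,\Gamma(1+\mathrm ij\omega/\sigma)\ne0.$$

So $\det DG$ is not identically zero, and $DG(c)$ is invertible on a dense subset of $\Omega$. Call such $c$ *regular*. When $N=0$, which is the stable case, there is no condition.

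Fix a regular $c^\circ$ and write $\Psi^\circ=\Psi_{c^\circ}$. Steps 2–5 show that its NRMI belongs to $\mathcal D_\sigma$.

*Step 2: decay of $I_{\Psi^\circ}$.* The Lévy density dominates a multiple of $s^{-1-\sigma}$. Hence $\operatorname{Re}\Psi^\circ(u)$ dominates a multiple of $\operatorname{Re}u^\sigma$ on $\operatorname{Re}u\ge0$. Thus the function

$$(v,y)\mapsto e^{-\sigma v}\operatorname{Re}\Psi^\circ(e^{v+\mathrm iy})$$

is bounded away from zero for $|y|\le\pi/2$. It is continuous, and periodic in $v$, so the same holds for $|y|\le\pi/2+\delta$ with some $\delta>0$. Substituting $u=e^v$ and shifting the line of integration to $\operatorname{Im}v=\pi/2+\delta$ gives

$$
|I_{\Psi^\circ}(\eta)|\le Ce^{-(\pi/2+\delta)\eta},\qquad\eta>0 . \tag{17}
$$

*Step 3: creating zeros.* Fix $d$. For $x=(c,a)\in\mathbb C^N\times\mathbb C^d$ and $\xi\in\mathbb R^d$ put

$$
\Psi_{x,\xi}(u)=\Psi_c(u)+2\operatorname{Re}\sum_{l=1}^da_lu^{\sigma+\mathrm i\xi_l},
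$$

$$
\Phi_\xi(x)=\Big(\big(c_jI_{\Psi_{x,\xi}}(j\omega)-G_j(c^\circ)\big)_{j\le N},\ \big(I_{\Psi_{x,\xi}}(\xi_l)\big)_{l\le d}\Big).
$$

We solve $\Phi_\xi(x)=0$ near $x^\circ=(c^\circ,0)$, using the maximum norm. On a ball about $x^\circ$ that does not depend on $\xi$, the function $\Psi_{x,\xi}(u)/u^\sigma$ is uniformly bounded away from zero. On that ball, the second derivatives of $\Phi_\xi$ in $x$ are bounded uniformly in $\xi$.

Let

$$J(\eta)=\int_0^\infty u^{2\sigma+\mathrm i\eta-1}e^{-\Psi^\circ(u)}du.$$

Then $J(0)>0$, and $J(\eta)\to0$ as $|\eta|\to\infty$ by the Riemann–Lebesgue lemma. For $\zeta\in\mathbb C$, the derivative of $I_\Psi(\eta)$ at $\Psi^\circ$ in the direction $2\operatorname{Re}(\zeta u^{\sigma+\mathrm i\eta'})$ is

$$-\zeta J(\eta+\eta')-\bar\zeta J(\eta-\eta').$$

Define the invertible real-linear map

$$\Lambda(c,a)=\big(DG(c^\circ)c,\,-J(0)\bar a\big).$$

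The entries of $D\Phi_\xi(x^\circ)-\Lambda$ are bounded by a constant times the largest value of $|J|$ at the points $\xi_l\pm j\omega$, $\xi_k+\xi_l$ and, for $k\ne l$, $\xi_k-\xi_l$.

We can therefore choose $r_0>0$ small and $B>N\omega+1$ large with the following property. For every $t\ge0$ and every $\xi$ in the cube

$$\Xi_t=\prod_{l=1}^d(t+lB,\ t+lB+1),$$

the map

$$
x\mapsto x-\Lambda^{-1}\Phi_\xi(x) \tag{18}
$$

is $\frac12$-Lipschitz on $\|x-x^\circ\|\le r_0$. By (17), $\|\Phi_\xi(x^\circ)\|\le Ce^{-(\pi/2+\delta)t}$. For large $t$, the map (18) thus sends the ball into itself. It has a unique fixed point $x(\xi)$, which is continuous in $\xi$ and satisfies

$$
\Phi_\xi(x(\xi))=0,\qquad\|x(\xi)-x^\circ\|\le Ce^{-(\pi/2+\delta)t}.
$$

*Step 4: positivity and the curve.* On $\Xi_t$, (13) gives $|\kappa(\sigma+\mathrm i\xi_l)|\le C(1+t)^{3/2}e^{\pi t/2}$. By (12), the density corresponding to $\Psi_{x(\xi),\xi}$ differs from that of $\Psi^\circ$ by at most

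$$C(1+t)^{3/2}e^{-\delta t}s^{-1-\sigma}.$$

Fix $t$ so large that the new density is still bounded below by a positive multiple of $s^{-1-\sigma}$. Then each $\xi\in\Xi_t$ defines an NRMI.

By (6) and (14), a term $\zeta u^{\sigma+\mathrm i\eta}$ of $\Psi$ contributes

$$\zeta(\sigma+\mathrm i\eta)I_\Psi(\eta)\lambda^{\sigma+\mathrm i\eta}$$

to $F(\lambda)$. Since $\Phi_\xi(x(\xi))=0$, the terms with $\eta=\pm\xi_l$ contribute nothing. The terms with $\eta=\pm j\omega$, $1\le j\le N$, contribute the same as for $\Psi^\circ$. The two functions $F$ hence differ by a multiple of $\lambda^\sigma$. Both equal 1 at $\lambda=1$, so they coincide.

*Step 5: distinctness.* Suppose that the coordinate $a_l(\xi)$ vanishes on a non-empty open subset of $\Xi_t$. Take $\xi,\xi'$ in that set, differing only in their $l$th coordinate. Then $x(\xi)$ and $x(\xi')$ are both fixed points of the map obtained from (18) by setting $a_l=0$ and discarding that coordinate. This reduced map does not involve $\xi_l$, and it is $\frac12$-Lipschitz. Hence $x(\xi)=x(\xi')$.

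A single function $\Psi$ would then have $I_\Psi=0$ on an interval. This is impossible, because $I_\Psi$ is analytic and $I_\Psi(0)>0$. Consequently all the $a_l(\xi)$ are non-zero on an open dense subset of $\Xi_t$.

On this subset, $\xi_1<\dots<\xi_d$ are exactly the frequencies above $N\omega$ that occur in $\Psi_{x(\xi),\xi}$. Rescaling does not change frequencies, and (9) holds. By proposition 4, these NRMIs differ from one another and from the NRMI of $\Psi^\circ$. The latter therefore belongs to $\mathcal D_\sigma$.

*Step 6: denseness.* Let $\Psi$ be the exponent of an arbitrary NRMI. Truncating and smoothing $\rho$ shows that $\Psi$ is a pointwise limit of exponents of densities $s^{-1-\sigma}R(\log s)$, with $R\ge0$ continuous and compactly supported.

Each such $R$ is the bounded pointwise limit of its periodizations as the period tends to infinity. Each periodization is a uniform limit of strictly positive trigonometric polynomials, which may be taken regular by step 1. In these two limits the exponents converge by dominated convergence. A diagonal argument at rational $u$, together with monotonicity, gives NRMIs in $\mathcal D_\sigma$ with $\Psi_k\to\Psi$ pointwise.

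Now $\Psi(u)/u$ is the Laplace transform of the monotone function $\bar\rho(s)=\rho((s,\infty))$. By the continuity theorem and monotonicity, $\bar\rho_k\to\bar\rho$ at continuity points. The generalized inverses $q_k$ of $\bar\rho_k$ thus converge almost everywhere to the generalized inverse $q$ of $\bar\rho$. We have

$$1-e^{-|q_k-q|}\le(1-e^{-q_k})+(1-e^{-q})$$

and

$$
\int_0^\infty(1-e^{-q_k(y)})dy=\Psi_k(1)\to\Psi(1)=\int_0^\infty(1-e^{-q(y)})dy .
$$

The generalized dominated convergence theorem gives $\int_0^\infty(1-e^{-|q_k-q|})dy\to0$.

Following Ferguson & Klass (1972), realize the jumps as $q_k(V_j)$ and $q(V_j)$, with one unit rate Poisson process $(V_j)$ and common locations $(\bar X_j)$. Put $\Delta_k=\sum_j|q_k(V_j)-q(V_j)|$. Then

$$\mathbb E[e^{-\Delta_k}]=\exp\Big\{-\int_0^\infty(1-e^{-|q_k-q|})dy\Big\}\to1,$$

so $\Delta_k\to0$ in probability. The result follows from $\sup_B|\tilde p_k(B)-\tilde p(B)|\le2\Delta_k/T$. ∎

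### Proof of proposition 4

Let $\phi=\log\Psi^{-1}$. By (4), $D_\lambda\le y$ if and only if $\log\lambda\le\phi(Y_1+y)-\phi(Y_1)$. Tonelli's theorem therefore gives, for every NRMI,

$$
H(y)=\mathbb E[\phi(Y_1+y)-\phi(Y_1+1)] .
$$

In particular,

$$H(2)=\int_1^\infty\phi'(x)\,\mathbb P(x-2<Y_1<x-1)\,dx.$$

For $x\ge2$ the probability equals $(e^2-e)e^{-x}$. So $H(2)<\infty$ if and only if $\int_2^\infty\phi'(x)e^{-x}dx<\infty$. After the substitution $x=\Psi(u)$, this is condition (9). Thus a competitor with the same distributions of the $K_n$ also satisfies (9).

Under (9), the constant $C_0=\mathbb E[\phi(Y_1+1)]$ is finite, and

$$
H(y)=e^y\int_y^\infty\phi(x)e^{-x}dx-C_0 .
$$

Differentiating gives $H'=H+C_0-\phi$, which is (10) with $t=e^{C_0}$. Two NRMIs with the same $H$ therefore have proportional functions $\Psi^{-1}$. ∎

### Proof of proposition 5

Stars denote the quantities of the competing NRMI. Put $K_0=0$. For $1\le k<n$,

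$$
\mathbb E[(K_k-K_{k-1})(K_n-K_{n-1})]=\mathbb E\sum_{j\ne l}P_jP_l(1-P_j-P_l)^{k-1}(1-P_l)^{n-k-1}.
$$

These are all the mixed moments of $(1-p-p',\,1-p')$ under the finite measure $\mathbb E\sum_{j\ne l}P_jP_l\,\delta_{(P_j,P_l)}(dp,dp')$. The means and covariances hence determine this measure, and with it both sides of (3).

Assume (11) on an open interval $\mathcal I$. Write

$$M(z)=\int s^z\rho(ds),\qquad m(z)=\mathbb E[T^{-z}].$$

Taking $f(x,x')=x^z(x')^w$ in (3) gives

$$
M(z)M(w)m(z+w)=M^*(z)M^*(w)m^*(z+w),\qquad z,w\in\mathcal I .
$$

The left side is finite and all factors are positive, so all factors are finite. The smooth function $\ell=\log(M^*/M)$ is such that $\ell(z)+\ell(w)$ depends only on $z+w$. Hence $\ell'$ is constant, and $M^*(z)=At^zM(z)$ on $\mathcal I$ for some $A,t>0$.

It follows that $m^*(z)=A^{-2}t^{-z}m(z)$ on $2\mathcal I$. By uniqueness of Mellin transforms, the law of $T^*$ is $A^{-2}$ times the law of $tT$. Thus $A=1$, and $\rho^*$ is the image of $\rho$ under $s\mapsto ts$.

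In the stable case, (3) gives

$$\mathbb E[\bar\rho^*(xT^*)\,\bar\rho^*(x'T^*)]=C_1(xx')^{-\sigma},\qquad x,x'>0,$$

for a finite constant $C_1$. Expanding the square shows that

$$\mathbb E\big[\{x^\sigma\bar\rho^*(xT^*)-\bar\rho^*(T^*)\}^2\big]=0.$$

So there is $t>0$ with $\bar\rho^*(xt)=x^{-\sigma}\bar\rho^*(t)$ for all rational $x>0$. By monotonicity, $\rho^*$ is $\sigma$-stable. ∎

### Proof of proposition 6

By (2), the curve determines the product $M(z)m(z)$ for $z>0$. Also

$$\Gamma(z)m(z)=\int_0^\infty u^{z-1}e^{-\Psi(u)}du.$$

(i) Take two members of $\mathcal C$ with the same curve, and rescale both so that $\tau=1$. Then $M(z)=\Gamma(z)\Pi(z)$, where

$$\Pi(z)=\sum_j\beta_j\frac{\Gamma(z+j)}{\Gamma(z)}$$

is a polynomial with $\Pi(0)=\beta_0$. For $0<z<\min(\beta_0,\beta_0^*)$ we have $\Pi(z)m(z)=\Pi^*(z)m^*(z)$. Letting $z\downarrow0$ gives $\beta_0=\beta_0^*$.

The operator $\partial=-u\,d/du$ multiplies Mellin transforms by $z$. The boundary terms vanish here, because every $\partial^ke^{-\Psi}$ is $O((1+u)^{-\beta_0})$. Hence

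$$\Pi(\partial)e^{-\Psi}=\Pi^*(\partial)e^{-\Psi^*}.$$

Neither side is identically zero, since its Mellin transform is positive. Moreover,

$$\Psi'(u)=\sum_j\beta_j\,j!\,(1+u)^{-j-1}$$

is rational, so each side is a rational multiple of the corresponding exponential. Thus $e^{\Psi^*-\Psi}$ is a non-zero rational function. Its logarithmic derivative $(\Psi^*)'-\Psi'$ can have only simple poles, which forces $\beta_j=\beta_j^*$ for all $j\ge1$.

(ii) Comparison with the Gamma Lévy measure $\theta s^{-1}e^{-s}ds$ gives

$$
M(z)m(z)=\frac{\theta\,\Gamma(z)\Gamma(\theta-z)}{\Gamma(\theta)},\qquad 0<z<\theta . \tag{19}
$$

By Taylor expansion of $k$, the function $M$ is meromorphic on $\mathbb C$, with at most simple poles at $0,-1,-2,\dots$. Multiplying (19) by $z$ and letting $z\downarrow0$ gives $k(0)=\theta$.

Since $T$ has an exponential moment and $m$ is finite on $(0,\theta)$, the function $m$ is analytic on $\operatorname{Re}z<\theta$. Watson's lemma gives the asymptotic expansion

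$$\Psi'(u)\sim\sum_{j\ge0}k^{(j)}(0)u^{-j-1},\qquad u\to\infty.$$

Hence $e^{-\Psi(u)}$ has an asymptotic expansion in the powers $u^{-\theta-j}$, $j\geq 0$. It follows that $m$ is meromorphic on $\mathbb C$, with at most simple poles at $\theta,\theta+1,\dots$.

The functions

$$\frac{M(z)}{\theta\Gamma(z)}\qquad\text{and}\qquad\frac{m(z)\Gamma(\theta)}{\Gamma(\theta-z)}$$

are therefore entire, and by (19) their product is 1. Write the first as $e^{f(z)}$, with $f$ entire and $f(0)=0$.

We have $|M(z)|\le M(\operatorname{Re}z)$ for $\operatorname{Re}z>0$, and $|m(z)|\le m(\operatorname{Re}z)$ for $\operatorname{Re}z<\theta$. Together with the exponential moments and the fact that $1/\Gamma$ has order one, this gives

$$
\begin{aligned}
\operatorname{Re}f(z)&\le C(1+|z|)^{3/2}&&\text{for }\operatorname{Re}z\ge\theta/4,\\
\operatorname{Re}f(z)&\ge-C(1+|z|)^{3/2}&&\text{for }\operatorname{Re}z\le3\theta/4 .
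\end{aligned} \tag{20}
$$

Let $\operatorname{Re}z\ge\theta/2$, and put $r=4(|z|+\theta)^2/\theta$. The disc with centre $\theta/4+r$ and radius $r$ contains both $z$ and $\theta$, each at distance at least $\theta/8$ from its boundary. For a suitable $C$, the function $C(1+r)^{3/2}-\operatorname{Re}f$ is harmonic and non-negative on this disc. By Harnack's inequality, its value at $z$ is at most $(16r/\theta)^2$ times its value at $\theta$.

So $|\operatorname{Re}f|$ has polynomial growth on $\operatorname{Re}z\ge\theta/2$. The same argument applied to $-f(\theta-z)$ covers $\operatorname{Re}z\le\theta/2$. Hence $f$ is a polynomial.

If $f$ had degree at least 2, its leading term would have positive real part along some ray in the open right half-plane, contradicting (20). Thus $f$ is linear, and $M(z)=\theta\Gamma(z)t^z$ for some $t>0$. This means that $\rho(ds)=\theta s^{-1}e^{-s/t}ds$, so $\tilde p$ is the Dirichlet process with parameter $\theta\alpha_0$. ∎
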